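# A short derivation of the steady-state moments of a stochastic network control system

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network control system (NCS), a linear plant may receive noisy control updates at random times. Soltani and Singh gave eigenvalue criteria and formulas for the steady-state mean and second-order moments of such a system, when the intervals between updates are independent and share a density with finite mean. Here we give a simpler derivation. The flow and the resets have a common equilibrium, and centering there leaves a single closed equation for the covariance. Provided that the averages in their formula exist, the second-order moments are bounded for all inputs and initial states exactly when their criterion holds, and they then converge to that formula as $t\to\infty$. Their criterion for the mean is exact along the sequence of updates. Two examples show that, as a statement about $t\to\infty$, it is neither necessary nor sufficient.

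## I. INTRODUCTION

When a feedback loop is closed over a shared network, the plant runs on an old control value until the next transmission arrives. Its state then fluctuates because of disturbances, channel noise and the random timing of transmissions. Soltani and Singh [1] gave stability criteria and steady-state moments for a linear model with all three effects, and later treated more general resets [2]. They write a recursion at the transmission times, repeat it for a five-block vector of moments, and average over the time since the last transmission.

The study of randomly sampled linear systems goes back to Kalman [3]. Antunes, Hespanha and Silvestre analyze moments in real time through systems of Volterra equations [4], [5]. Ogura and Martin sum over renewal cycles to characterize stability of unforced systems with bounded cycles [6]. Liu et al. use a matrix renewal theorem for scalar switching diffusions with impulses [7].

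Here we derive the results of [1] from two observations. First, the equilibrium of the permanently connected loop is fixed by both the mean flow and the mean reset. It is therefore the steady-state mean, and centering at it decouples the covariance from the mean. The block matrices of [1] never have to be computed. Second, the covariance is a sum of delayed copies of one response, namely the response to the noise of a single cycle. Its limit follows from a geometric series and the scalar renewal theorem, with no matrix Volterra equation, Laplace transform or Perron–Frobenius theory.

The criteria and the recursion at transmission times are taken from [1], which also notes from its examples that the mean does not depend on the timing. Summing over cycles is as in [6]. Sums of responses started at renewal epochs are known as random processes with immigration [8].

One claim of [1] needs correction. The criterion for the mean is stated there for $t\to\infty$, and in that form it is false. We prove it along the transmissions, which is the limit that the argument in [1] addresses. We prove the second-order result both along the transmissions and in real time, assuming that the averages in its formula exist.

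Section II describes the model, Section III states the results, Section IV gives examples and Section V concludes. Appendices A and B cover what is derived in [1]. Appendix C supplies the passage to real time, which is not justified there.

## II. LINEAR SYSTEMS CONTROLLED AT RANDOM TIMES

The plant state $x\in\mathbb R^n$ obeys

$$dx=(\hat a+Ax+Bu)\,dt+(C+Dx\mathbb 1)\,dw, \tag{1}$$

where $w$ is a standard $n$-dimensional Wiener process and $\mathbb 1$ is a row of $n$ ones. The control $u\in\mathbb R^m$ is held constant between the transmission times $t_1<t_2<\cdots$, at which

$$u(t_s^+)=Kx(t_s^-)+\eta_s . \tag{2}$$

The $\eta_s$ are independent and identically distributed (iid), with mean zero and covariance $\Sigma$. We set $t_0=0$. The intervals $T_s=t_s-t_{s-1}$ are iid copies of a positive variable $T$ with a density $f$ and a finite mean. The intervals, the $\eta_s$ and $w$ are mutually independent. The initial state $(x(0),u(0))$ is an arbitrary constant, and we call $(\hat a,C,\Sigma)$ the *input*.

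We write $\mathbb E$ for the average over $w$ and $\eta$ with the times held fixed, and $\langle\cdot\rangle$ for $\mathbb E$ followed by the average over the times. The latter is the ordinary expectation for every integrable variable. An average *exists* if it converges absolutely.

Let $\bar F(r)=\Pr(T>r)$. The steady-state timer $\tau$ is a variable with density $\bar F/\langle T\rangle$. By Fubini's theorem,

$$\Big\langle\int_0^T\psi(r)\,dr\Big\rangle=\langle T\rangle\,\langle\psi(\tau)\rangle \tag{3}$$

whenever $\psi$ is nonnegative or $\langle\psi(\tau)\rangle$ exists.

## III. STEADY-STATE MOMENTS OF NCS

The vector $y=(x,u)$ satisfies

$$dy=(\hat a_y+A_yy)\,dt+(C_y+D_yy\mathbb 1)\,dw,\qquad y(t_s^+)=J_y\,y(t_s^-)+(0,\eta_s), \tag{4}$$

with

$$\hat a_y=\begin{bmatrix}\hat a\\0\end{bmatrix},\quad A_y=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad C_y=\begin{bmatrix}C\\0\end{bmatrix},\quad D_y=\begin{bmatrix}D&0\\0&0\end{bmatrix},\quad J_y=\begin{bmatrix}I&0\\K&0\end{bmatrix}.$$

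Let $\mu=(y,yy^\top)$, where the second component lies in the space of symmetric matrices. For $\nu=y$ and for $\nu=\mu$, Itô's formula and (4) give affine equations

$$\frac{d}{dt}\mathbb E\nu=\hat a_\nu+A_\nu\mathbb E\nu,\qquad \mathbb E\nu(t_s^+)=J_\nu\,\mathbb E\nu(t_s^-)+R_\nu, \tag{5}$$

with $R_y=0$. These equations define the coefficients for $\mu$. Put

$$Q_\nu=J_\nu\langle e^{A_\nu T}\rangle,\qquad g_\nu(r)=\int_0^re^{A_\nu q}\hat a_\nu\,dq .$$

The criterion of [1] is $\rho(Q_\nu)<1$, where $\rho$ denotes the spectral radius, and its steady-state formula is

$$\bar\nu=\langle e^{A_\nu\tau}\rangle(I-Q_\nu)^{-1}\big(J_\nu\langle g_\nu(T)\rangle+R_\nu\big)+\langle g_\nu(\tau)\rangle . \tag{6}$$

This is [1, Eqs. (14), (21)], with a misprinted sign in the last term corrected as in [1, Eq. (51)]. The printed entries of $A_\mu$ and $J_\mu$ also contain slips, but we do not use them.

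### A. Mean of NCS

**Theorem 1.** *For any fixed input, the following are equivalent.*

*(a) The average $\langle e^{A_yT}\rangle$ exists and $\rho(Q_y)<1$.*

*(b) The means $\langle y(t_s^+)\rangle$ exist for every initial state, and converge as $s\to\infty$ to a limit that does not depend on it.*

*In this case $A+BK$ is invertible and, at every timer value $r\ge0$ with $\bar F(r)>0$,*

$$\lim_{s\to\infty}\langle y(t_s+r)\mid T_{s+1}>r\rangle=y_*:=(x_*,Kx_*),\qquad x_*=-(A+BK)^{-1}\hat a . \tag{7}$$

*If $\langle e^{A_y\tau}\rangle$ exists, then formula (6) gives $\bar y=y_*$.*

The proof is in Appendix A.

### B. Second-order moments of NCS

On symmetric matrices $X$, define

$$\mathcal LX=A_yX+XA_y^\top+nD_yXD_y^\top,\qquad \mathcal JX=J_yXJ_y^\top,\qquad \mathcal Q=\mathcal J\langle e^{\mathcal LT}\rangle . \tag{8}$$

The noise enters through $\Sigma_y=\operatorname{diag}(0,\Sigma)$ and

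$$W=(C_y+D_yy_*\mathbb 1)(C_y+D_yy_*\mathbb 1)^\top,\qquad V(r)=\int_0^re^{\mathcal Lq}W\,dq,\qquad G=\mathcal J\langle V(T)\rangle+\Sigma_y . \tag{9}$$

**Theorem 2.** *Suppose that the averages in (6) exist for $\nu=\mu$ and every input. The following are equivalent.*

*(a) $\rho(Q_\mu)<1$, or equivalently $\rho(\mathcal Q)<1$.*

*(b) For some input, and then for every input, $\langle\mu(t_s^+)\rangle$ converges as $s\to\infty$ to a limit that does not depend on the initial state.*

*(c) For every input and every initial state, $\langle\mu(t)\rangle$ is bounded on $t\ge0$.*

*In this case $\lim_{t\to\infty}\langle\mu(t)\rangle=\bar\mu$ for every input and initial state. Explicitly, $\langle y(t)\rangle\to y_*$, and the covariance of $y(t)$ tends to*

$$\bar S=\langle e^{\mathcal L\tau}\rangle(I-\mathcal Q)^{-1}G+\langle V(\tau)\rangle . \tag{10}$$

The proof is in Appendices B and C. The existence of the averages is implicit in [1], since (6) has no meaning without it. Statement (c) cannot be restricted to one arbitrary input: if $A=B=D=0$ and the input is zero, all moments are bounded although $\rho(Q_\mu)=1$.

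### C. Control design

By (7), a gain that meets the stability criterion gives the mean $x_d$ exactly when $BKx_d=-\hat a-Ax_d$. The mean constraint in the design problem of [1] is thus linear in $K$ and does not involve $f$. The covariance to be minimized is (10).

## IV. EXAMPLES

### A. A scalar network control system

Let $n=m=1$ and $D=0$, and write $a,b,c,k,\sigma^2$ for $A,B,C,K,\Sigma$. Set

$$\theta(r)=\int_0^re^{aq}dq,\qquad \kappa(r)=1+(a+bk)\theta(r),\qquad \beta(r)=c^2\!\int_0^re^{2aq}dq+\sigma^2b^2\theta(r)^2 .$$

The range of $\mathcal Q$ is spanned by $(1,k)(1,k)^\top$, with eigenvalue $\langle\kappa(T)^2\rangle$. Under the hypothesis of Theorem 2, the criterion is therefore $\langle\kappa(T)^2\rangle<1$, and (10) gives

$$\lim_{t\to\infty}\operatorname{var}x(t)=\frac{\langle\kappa(\tau)^2\rangle\,\langle\beta(T)\rangle}{1-\langle\kappa(T)^2\rangle}+\langle\beta(\tau)\rangle . \tag{11}$$

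### B. The criterion for the mean fails in real time

Let $T$ be exponential with mean $1$, and take $D=0$. Transmissions occur at rate $1$ independently of the past, so

$$\frac{d\langle y\rangle}{dt}=\hat a_y+(A_y+J_y-I)\langle y\rangle=\hat a_y+\begin{bmatrix}A&B\\K&-I\end{bmatrix}\langle y\rangle . \tag{12}$$

If all eigenvalues of $A$ have real part less than $1$, then $\langle e^{A_yT}\rangle=\langle e^{A_y\tau}\rangle=(I-A_y)^{-1}$. The nonzero eigenvalues of $Q_y$ are then those of $(I-A)^{-1}(I+BK)$.

*The criterion is not necessary.* Take $A=0$, $B=1$ and $K=-3$, so that $\rho(Q_y)=2$. The matrix in (12) has characteristic polynomial $\lambda^2+\lambda+3$, whose roots have real part $-1/2$. Hence $\langle y(t)\rangle\to y_*$ from every initial state.

*The criterion is not sufficient.* Take

$$A=\frac16\begin{bmatrix}5&-7\\7&5\end{bmatrix},\qquad B=I,\qquad K=-I,$$

so that $\rho(Q_y)=0$. The number $\alpha=(5+7i)/6$ is an eigenvalue of $A$, and $\lambda=(1+3i)/2$ solves $(\lambda-\alpha)(\lambda+1)+1=0$. Thus $\lambda$ is an eigenvalue of the matrix in (12), and $\langle y(t)\rangle$ is unbounded for some initial states.

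## V. CONCLUSION

We obtained the steady-state moments of [1] by centering at the common equilibrium and adding up the responses to the noise of each cycle. When the averages in (6) exist, the second-order criterion is exact in real time. The criterion for the mean is exact along the transmissions but not in real time. The difference is that covariances are positive semidefinite, so contributions from different transmission histories cannot cancel.

It would be useful to have equally short arguments for resets with no common equilibrium, as in [2], and for networks with several independent clocks.

## APPENDIX

Consider two solutions of (4) with the same noises and times, whose initial states differ by $v$. Their difference, denoted by $\delta$ throughout, solves (4) with zero input and $\delta(0)=v$.

### A. Proof of Theorem 1

We have $\mathbb E\delta(t_s^+)=J_ye^{A_yT_s}\cdots J_ye^{A_yT_1}v$. If $\langle e^{A_yT}\rangle$ exists, independence gives

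$$\langle\delta(t_s^+)\rangle=Q_y^sv . \tag{13}$$

Assume (b). Taking $s=1$ shows that $J_ye^{A_yT}$ is integrable. So is $e^{A_yT}$, whose first $n$ rows are the same and whose other rows are constant. Now (13) gives $Q_y^s\to0$, which is (a).

Assume (a). If $(A+BK)x=0$, then $(x,Kx)$ is fixed by $e^{A_yr}$ and $J_y$, hence by $Q_y$, and so $x=0$. Thus $y_*$ is well defined, and

$$\hat a_y+A_yy_*=0,\qquad J_yy_*=y_* . \tag{14}$$

By (5), the solution $y^\circ$ started at $y_*$ has $\mathbb Ey^\circ\equiv y_*$. Every solution is $y^\circ+\delta$ with $v=y(0)-y_*$. The conditional mean in (7) therefore equals $y_*+e^{A_yr}Q_y^sv$, which proves (7) and (b).

Finally, (14) gives $y_*=e^{A_yr}y_*+g_y(r)$ for all $r$. Setting $r=T$, applying $J_y$ and averaging gives $y_*=(I-Q_y)^{-1}J_y\langle g_y(T)\rangle$. Setting $r=\tau$ and averaging then gives $y_*=\bar y$. ∎

### B. Second-order moments along the transmissions

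By Itô's formula, $\mathbb E\delta\delta^\top$ evolves by $\mathcal L$ between transmissions and is mapped by $\mathcal J$ at them. Hence $e^{\mathcal Lr}$, $\mathcal J$ and $\mathcal Q$ preserve positive semidefiniteness, and

$$\langle\delta\delta^\top(t_s^+)\rangle=\mathcal Q^s(vv^\top). \tag{15}$$

Itô's formula also shows that $A_\mu$ and $J_\mu$ are block triangular, with diagonal blocks $A_y,\mathcal L$ and $J_y,\mathcal J$. So $Q_\mu$ has diagonal blocks $Q_y$ and $\mathcal Q$. Jensen's inequality gives $\|Q_y^sv\|^2\le\operatorname{tr}\mathcal Q^s(vv^\top)$. Therefore $\rho(Q_\mu)<1$ is equivalent to $\rho(\mathcal Q)<1$, and it implies Theorem 1(a).

*The covariance equation.* Let $y_*$ satisfy (14), and put $S=\mathbb E(y^\circ-y_*)(y^\circ-y_*)^\top$. All terms linear in $y^\circ-y_*$ average to zero, which leaves

$$\dot S=\mathcal LS+W,\qquad S(t_s^+)=\mathcal JS(t_s^-)+\Sigma_y,\qquad S(0)=0 . \tag{16}$$

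Together with the triangular form of $A_\mu$, this gives, for every symmetric $X$,

$$e^{A_\mu r}\big(y_*,\;y_*y_*^\top+X\big)+g_\mu(r)=\big(y_*,\;y_*y_*^\top+e^{\mathcal Lr}X+V(r)\big). \tag{17}$$

In particular, the averages in (8)–(10) exist under the hypothesis of the theorem.

*(a) implies (b) for every input.* By (16),

$$\langle S(t_s^+)\rangle=\sum_{j<s}\mathcal Q^jG\;\longrightarrow\;S_*:=(I-\mathcal Q)^{-1}G .$$

By (15), $\delta(t_s^+)\to0$ in mean square. Hence $\langle\mu(t_s^+)\rangle\to\mu_*:=(y_*,y_*y_*^\top+S_*)$ from every initial state.

*Agreement with (6).* Take $X=S_*$ in (17). Setting $r=T$, applying the reset in (5) and averaging returns $\mu_*$, so $\mu_*=(I-Q_\mu)^{-1}(J_\mu\langle g_\mu(T)\rangle+R_\mu)$. Setting $r=\tau$ and averaging then gives $\bar\mu=(y_*,y_*y_*^\top+\bar S)$.

*(b) for one input implies (a).* If $y$ starts at $0$, then $y\pm\delta$ start at $\pm v$. At time $t_s^+$,

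$$2\operatorname{tr}\mathcal Q^s(vv^\top)=\langle\|y+\delta\|^2\rangle+\langle\|y-\delta\|^2\rangle-2\langle\|y\|^2\rangle\longrightarrow0 .$$

The matrices $vv^\top$ span the symmetric matrices, so $\mathcal Q^s\to0$. ∎

### C. Second-order moments in real time

We use the scalar key renewal theorem [9, Sec. XI.1]. It states that if $T$ has a density and a finite mean, and $\psi$ is directly Riemann integrable on $[0,\infty)$ and zero on $(-\infty,0)$, then $\sum_{s\ge0}\langle\psi(t-t_s)\rangle$ is bounded in $t$ and

$$\lim_{t\to\infty}\sum_{s\ge0}\langle\psi(t-t_s)\rangle=\frac1{\langle T\rangle}\int_0^\infty\psi(r)\,dr . \tag{18}$$

The same theorem, with $\psi=\bar F\mathbf 1_{[0,r]}$, gives the steady-state timer density used in [1].

An integrable function of bounded variation is bounded and tends to zero. It is also directly Riemann integrable, because its upper and lower sums of mesh $\varepsilon$ differ by at most $\varepsilon$ times its variation.

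*The response to one cycle.* Let $y_*$ satisfy (14), and let $X\succeq0$. Let $P$ solve (16) with initial value $X$, and with the sources $W$ and $\Sigma_y$ acting only on $(0,t_1]$. Put $\phi_X(t)=\langle P(t)\rangle$, and $\phi_X(t)=0$ for $t<0$. Then $P\succeq0$, and

$$\langle P(t_j^+)\rangle=\mathcal Q^jX+\mathcal Q^{j-1}G\qquad(j\ge1).$$

Since $P(t_j^+)$ is independent of $T_{j+1}$, integrating one cycle at a time with (3) gives

$$\frac1{\langle T\rangle}\int_0^\infty\phi_X(t)\,dt=\langle V(\tau)\rangle+\sum_{j\ge0}\langle e^{\mathcal L\tau}\rangle\mathcal Q^j(X+G). \tag{19}$$

All terms are positive semidefinite, so the two sides converge or diverge together.

By linearity, $S$ is the sum over $s\ge0$ of the responses to the sources on $(t_s,t_{s+1}]$. The $s$th response is a copy of $P$ with $X=0$, built from $T_{s+1},T_{s+2},\dots$ and delayed by the independent time $t_s$. Therefore

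$$\langle S(t)\rangle=\sum_{s\ge0}\langle\phi_0(t-t_s)\rangle . \tag{20}$$

*(a) implies (c) and the limit.* Let $|\cdot|$ be the trace norm, so that $|P|=\operatorname{tr}P$. Since $\rho(\mathcal Q)<1$, both $\sum_j|P(t_j^+)|$ and, by (19), $\int_0^\infty|P|$ have finite mean. Between transmissions $|\dot P|\le\|\mathcal L\|\,|P|+|W|\mathbf 1_{t<t_1}$, so $\int_0^\infty|\dot P|$ has finite mean too.

The function $P\mathbf 1_{[t_j,t_{j+1})}$ has variation at most $2|P(t_j^+)|+2\int_{t_j}^{t_{j+1}}|\dot P|$. Summing over $j$ and averaging shows that $\phi_X$ has bounded variation, and it is integrable by (19).

Applying (18) entrywise to (20), we find that $\langle S(t)\rangle$ is bounded and tends to the right side of (19) with $X=0$, which is $\bar S$. Moreover, $\langle\|\delta(t)\|^2\rangle\le\operatorname{tr}\phi_{vv^\top}(t)$, which is bounded and tends to zero. By the Cauchy–Schwarz inequality, the first two moments of $y=y^\circ+\delta$ are bounded and have the same limits as those of $y^\circ$. Thus $\langle\mu(t)\rangle\to(y_*,y_*y_*^\top+\bar S)=\bar\mu$.

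*(c) implies (a).* Take $\hat a=0$, $C=I$, $\Sigma=I$ and $y(0)=y_*=0$, so that (14) holds and $\langle S\rangle=\langle yy^\top\rangle$ is bounded. Extend $\bar F$ by zero to negative arguments. For $t\ge0$,

$$\sum_{s\ge0}\langle\bar F(t-t_s)\rangle=\sum_{s\ge0}\Pr(t_s\le t<t_{s+1})=1 .$$

Convolving (20) with $\bar F$ therefore gives

$$\int_0^t\operatorname{tr}\phi_0(r)\,dr=\int_0^t\bar F(r)\operatorname{tr}\langle S(t-r)\rangle\,dr\le\langle T\rangle\sup_{q\ge0}\operatorname{tr}\langle S(q)\rangle<\infty .$$

So the series in (19) converges for $X=0$, and its terms tend to zero. Each $e^{\mathcal Lr}$ is invertible, so $\operatorname{tr}\langle e^{\mathcal L\tau}\rangle Y>0$ for every nonzero $Y\succeq0$. By compactness, this trace is at least a fixed positive multiple of $\operatorname{tr}Y$. Hence $\mathcal Q^jG\to0$.

Let $V_x$ be the upper left $n\times n$ block of $\langle V(T)\rangle$. It is positive definite, because $V$ is nondecreasing with $V(0)=0$ and $V'(0)=\operatorname{diag}(I,0)$. Consequently

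$$G=\begin{bmatrix}I\\K\end{bmatrix}V_x\begin{bmatrix}I\\K\end{bmatrix}^\top+\begin{bmatrix}0&0\\0&I\end{bmatrix}\succ0 .$$

Every symmetric matrix lies between $-\gamma G$ and $\gamma G$ for some $\gamma>0$, and $\mathcal Q$ preserves this order. Thus $\mathcal Q^j\to0$, which is (a). ∎
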